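\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cD}{\mathcal D}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbf E}
\allowdisplaybreaks

\title{Tight Worst-Case Hardness of List-Decodable Mean Estimation\\ via Isolated Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of list-decodable mean estimation. An $\alpha$-fraction of a dataset in $\R^n$ is drawn from an unknown distribution, the rest is arbitrary, and the task is to list vectors one of which is near the mean. When the inliers have certifiably subgaussian moments, Sum-of-Squares algorithms reach error $O(\sqrt t\,\alpha^{-1/t})$ in time $n^{O(t)}$, for fixed $\alpha$. If the mean is sparse, the number of samples becomes polylogarithmic in $n$, but the running time remains $n^{O(t)}$.

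We prove that this running time is optimal under a standard \emph{worst-case} assumption. Assuming the Gap Exponential Time Hypothesis, error $\alpha^{-1/t}\sqrt{\log(1/\alpha)}$ requires time $n^{\Omega(t)}$ for every sufficiently large $t\le\log(1/\alpha)$. In particular, the statistically optimal error requires time $n^{\Omega(\log(1/\alpha))}$. The bound applies to all algorithms, whatever their sample complexity and list size, and it holds when the sparsity of the mean is independent of $n$. The hard instances contain no adversarial points. They are uniform mixtures of well-separated components, so we also obtain an $n^{\Omega(t)}$ lower bound for clustering $L$ components at separation $L^{1/t}$. Under the ordinary Exponential Time Hypothesis, no polynomial-time algorithm achieves even error $2^{\log^{0.99}(1/\alpha)}$.
\end{abstract}

\section{Introduction}

Algorithmic robust statistics asks which estimation tasks remain efficiently solvable when part of the data is corrupted. When the corrupted points form a majority, the data may have several incompatible explanations, and the estimator is allowed to report more than one. This leads to the following problem, introduced in~\cite{CSV17}.

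\begin{definition}[List-Decodable Mean Estimation]\label{def:ld}
Let $\alpha\in(0,1/2)$ and let $D$ be an unknown distribution on $\R^n$ with mean $\mu$. The algorithm chooses $m$ and receives a multiset of $m$ points. Of these, $\lfloor\alpha m\rfloor$ are independent samples from $D$, called inliers, and the others are arbitrary. The algorithm achieves error $\rho$ if it outputs a list containing a vector $\widehat\mu$ with $\|\widehat\mu-\mu\|_2\le\rho$.
\end{definition}

Bounded covariance allows error about $\alpha^{-1/2}$ in polynomial time~\cite{CSV17}. Smaller error is obtained from higher moments. If the $t$-th moments of $D$ are bounded and the bound has a Sum-of-Squares (SoS) proof, the error drops to $\alpha^{-O(1/t)}$~\cite{KSS18}. The same method underlies the algorithms for clustering separated mixtures~\cite{HL18,KSS18,ST21}. These algorithms use $n^{\Theta(t)}$ samples, so their running time is at least that large.

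Diakonikolas, Kane, Karmalkar, Pensia, and Pittas~\cite{DKKPP22} showed that sparsity separates the two resources. When $\mu$ has at most $k$ non-zero coordinates, their difference-of-pairs filter needs only $(tk\log n)^{O(t)}/\alpha$ samples, and they gave Statistical Query (SQ) evidence that the factor $k^{\Omega(t)}$ is needed. Their running time, however, is still $n^{O(t)}$. For small $k$ this is far larger than the input, and their lower bound does not account for it.
\begin{center}
\emph{Must the exponent of $n$ grow as the error improves?\\ Can this be deduced from the worst-case hardness of satisfiability?}
\end{center}
We answer both questions affirmatively. We determine the exponent up to a constant factor, all the way down to the statistically optimal error. Since a sparse mean is a special case of an arbitrary one, the lower bound applies to the dense problem as well.

\subsection{Related Work}

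On the algorithmic side, \cite{DKS18} obtained the optimal error $O(\sqrt{\log(1/\alpha)})$ for spherical Gaussians in quasi-polynomial time, and \cite{DHPT24} proved that every subgaussian distribution has SoS moment certificates. For mixtures of identity-covariance Gaussians, \cite{LL22} achieved nearly optimal separation in polynomial time. For robust sparse mean estimation with a minority of outliers, the dependence of the running time on $n$ has been made subquadratic~\cite{Pen24,IP26}.

Much of the evidence that higher-moment algorithms cannot be accelerated concerns restricted models. There are SQ lower bounds for list-decoding~\cite{DKS18,DKKPP22} and for separated mixtures~\cite{DKPZ23}, as well as SoS lower bounds~\cite{DKPP24}. Reductions from variants of planted clique give sample lower bounds for robust sparse estimation~\cite{BB20}. Lattice assumptions imply the hardness of learning mixtures of Gaussians~\cite{BRST21,GVV22}, in a regime where neighboring means are close compared with the largest standard deviation of a component.

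The closest earlier work is that of Hopkins and Li~\cite{HL19}, who sought worst-case evidence for the hardness of robust mean estimation. Under the Small-Set Expansion Hypothesis they ruled out several approaches based on \emph{certifying} properties of the data. For \emph{estimation} itself they needed a nonstandard variant of that hypothesis. Their results point to the difficulty of going beyond distributions with SoS certificates, whereas ours concern distributions that have them. Similarly, the hardness of the $2\to4$ norm under the Exponential Time Hypothesis (ETH)~\cite{BBH12} is a statement about certification. There are barriers to basing the hardness of improper learning on worst-case assumptions~\cite{ABX08}. They do not apply here, since our algorithms must output an approximation of a parameter.

\subsection{Our Results}

All logarithms are in base two. Our lower bounds hold for the following class.

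\begin{definition}[Certifiably Subgaussian up to Order $T$]\label{def:class}
The class $\cD(n,k,T)$ consists of the distributions $D$ on $[-1,1]^n$ whose mean $\mu$ is $k$-sparse and for which
\[
j^{j/2}\|v\|_2^j-\E_{X\sim D}\big[\iprod{v,X-\mu}^j\big]
\]
is a sum of squares of polynomials in $v$, for every even $j\le T$.
\end{definition}

The certificates are required in all directions, so this is stronger than the assumption in~\cite{DKKPP22}. Moreover, if a unit vector $v$ has at most $T/4$ non-zero entries, then $|\iprod{v,X-\mu}|\le\sqrt T$, and the subgaussian moment bound holds along $v$ at every order.

For this class and a power of two $t\le T$, the algorithm of \cite[Theorem 1.2 and the discussion after it]{DKKPP22} achieves error $O(\sqrt t\,\alpha^{-O(1)/t})$ from $m=(tk\log n)^{O(t)}/\alpha$ samples in time $\poly(mn^t)$. Our main theorem is a matching lower bound under Gap-ETH (Hypothesis~\ref{hyp:gap}).

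\begin{theorem}[Tight Hardness of List-Decoding]\label{thm:main}
Assume Gap-ETH. There are constants $c,t_0>0$ with the following property. Fix any $\alpha$ and $t$ with $t_0\le t\le\log(1/\alpha)$, and let $k=\lfloor1/\alpha\rfloor$ and $T=n^{1/\log^2(1/\alpha)}$. No randomized algorithm running in time $O(n^{ct})$ solves list-decodable mean estimation for $\cD(n,k,T)$ with error
\[
\alpha^{-1/t}\sqrt{\log(1/\alpha)}
\]
and success probability at least $1/n$.
\end{theorem}

The constant in $O(n^{ct})$ may depend arbitrarily on $\alpha$, $k$, and $t$. The sample size and the list size are restricted only by the running time. Thus there is no algorithm with the guarantee of~\cite{DKKPP22} and running time $f(k,\alpha,t)\cdot n^{o(t)}$, for any function $f$.

Combining the two bounds, for every $\gamma$ between a large constant and $\alpha^{-1/t_0}$, the time needed to achieve error $\gamma\sqrt{\log(1/\alpha)}$ on this class is
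\[
n^{\Theta(\log(1/\alpha)/\log\gamma)}.
\]
Taking $\gamma$ constant shows that the statistically optimal error costs $n^{\Theta(\log(1/\alpha))}$.

In our instances the outliers are simply the other components of a mixture. This gives a lower bound for clustering. We say that an algorithm \emph{clusters} a mixture of $L$ components if, given $m\ge\log^2n$ samples with $m$ of its choice, with probability $2/3$ it labels at least $99\%$ of them correctly, up to a permutation of the $L$ labels.

\begin{theorem}[Hardness of Clustering]\label{thm:cluster}
Assume Gap-ETH. There are constants $c,t_0>0$ with the following property. Fix a power of two $L$ and $t_0\le t\le\log L$. No randomized algorithm running in time $O(n^{ct})$ clusters every uniform mixture of $L$ distributions in $\cD(n,L,n^{1/\log^2L})$ whose means are at pairwise distance at least $L^{1/t}$.
\end{theorem}

For fixed $t$ and large $L$ this matches the $n^{O(t)}$ running time of~\cite{ST21}. It also shows that the polynomial-time guarantee of~\cite{LL22} does not extend to the components covered by the SoS clustering algorithms.

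A slightly weaker conclusion needs only ETH.

\begin{theorem}[Hardness under ETH]\label{thm:eth}
Assume ETH for randomized algorithms. There is a constant $C$ such that no $\poly(n,1/\alpha)$-time algorithm solves list-decodable mean estimation for $\cD(n,1/\alpha,1/\alpha)$, for all $n$ and all sufficiently small $\alpha$, with error $\alpha^{-1/(\log\log(1/\alpha))^C}$ and success probability at least $1/n$.
\end{theorem}

We note two limits of these results. First, the hard distributions are not Gaussian, and in dense directions we control their moments only up to order $T$. Second, we prove nothing about the regime in which the outliers are a small minority.

\subsection{Overview of Techniques}

\paragraph{Prior Work}
To show that certifying moments is hard, it suffices to map satisfiable formulas to distributions with \emph{some} heavy direction. An estimator is harder to exploit, because it need only work when its input satisfies the promise. From a satisfiable formula we must produce a distribution in which, after conditioning on one event of probability $\alpha$, \emph{every} direction is light. If satisfying assignments create heavy directions, then so do nearly satisfying ones, and a formula may have exponentially many of these. An obstacle of this kind is the reason for the nonstandard assumption in~\cite{HL19}. We remove it with a reduction that succeeds with probability only $2^{-O(\eta N)}$ on formulas of size $N$. For a small constant $\eta$, this loss is affordable under Gap-ETH.

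\paragraph{From a Clique to a Mixture}
Suppose that a graph has a clique $Q$ of size $K$ and, away from $Q$, nothing resembling a clique of size $s$, where $s$ is a small constant fraction of $K$. Give each vertex $u$ a random sign $\xi_u$. Introduce one coordinate for each $r$-clique $A$, with value $\prod_{u\in A}\xi_u$. This distribution can be sampled without knowing $Q$.

Conditioning on the signs in $Q$ splits it into $2^K$ components. Each has a mean of squared norm $\binom Kr\ge(K/r)^r$. We show that the noise in each component has subgaussian moments with variance proxy $2^{O(r)}(s/r)^{r-1}$. Thus $\alpha=2^{-K}$, and the ratio of signal to noise is $2^{\Omega(r)}\sqrt K$. If the graph has $2^{O(N/K)}$ vertices and $r\approx K/t$, then the dimension is $n=2^{O(N/t)}$. An estimate of the mean reveals $Q$, so time $n^{o(t)}$ would mean time $2^{o(N)}$ for finding the clique.

The moment bound has two ingredients. We count the $r$-cliques in a small set of vertices by the method of Kleitman and Winston~\cite{KW82}. We then replace signs by random phases, after which Rudin's argument for $\Lambda(p)$ sets~\cite{Rud60} turns the count into a moment bound by one application of Cauchy--Schwarz. In particular the proof is an SoS proof. The general connection between local counts and the tails of a chaos is developed in~\cite{Ble01}.

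\paragraph{Isolating a Clique}
It remains to construct the graph. We start from the conflict graph of~\cite{FGL96} and take a randomized graph product~\cite{BS92}, as in the Gap-ETH hardness of clique~\cite{CCK17}; see also~\cite{Man17}. Those works bound dense subgraphs when the formula is unsatisfiable. We need such bounds when it is satisfiable. Our main estimate (Lemma~\ref{lem:dense}) bounds the number of near-cliques in the product by a partition function over partial assignments. We make that partition function small by a form of Valiant--Vazirani isolation~\cite{VV86,CIKP08} that controls \emph{approximate} solutions. We then sample the product so sparsely that typically no large clique survives, and condition on the unlikely event that one particular clique does.

\section{Preliminaries}

\paragraph{Basic Notation}
We write $[n]=\{1,\dots,n\}$, $\N=\{0,1,\dots\}$, and $A\triangle B$ for the symmetric difference. An $r$-clique is a set of $r$ pairwise adjacent vertices. We use the standard bounds $\binom aj\ge(a/j)^j$ and $\sum_{i\le x}\binom ai\le(ea/x)^x$ for $1\le j,x\le a$.

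\subsection{SoS Preliminaries}

For real polynomials $f,g$ in $v$, we write $f\preceq g$ if $g-f$ is a sum of squares. Sums of squares of bounded degree form a closed convex cone, so $\preceq$ is preserved by taking expectations.

\begin{fact}[SoS Cauchy--Schwarz]\label{fact:cs}
For polynomials $f_1,\dots,f_l$ we have $(\sum_if_i)^2\preceq l\sum_if_i^2$.
\end{fact}
\noindent Indeed, the difference of the two sides is $\sum_{i<j}(f_i-f_j)^2$.

\begin{fact}[SoS Jensen]\label{fact:jensen}
Let $Y$ be a linear form in $v$ with bounded random coefficients, and let $\overline Y=\E[Y\mid\xi]$ for a random variable $\xi$. Then $\E[\overline Y^{2p}]\preceq\E[Y^{2p}]$ for every integer $p\ge1$.
\end{fact}
\begin{proof}
The binary form $y^{2p}-z^{2p}-2pz^{2p-1}(y-z)$ is non-negative by convexity, and is therefore a sum of squares. Substitute $(y,z)=(Y,\overline Y)$ and take expectations. The last term vanishes.
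\end{proof}

\subsection{Complexity Assumptions}

A \emph{formula of size $N$} is a 3-CNF formula with $N$ variables, some possibly unused, and at most $N$ clauses. It is \emph{$\epsilon$-unsatisfiable} if every assignment violates more than $\epsilon N$ clauses. By the sparsification lemma~\cite{IPZ01}, ETH for randomized algorithms implies that satisfiability of formulas of size $N$ cannot be decided in randomized time $2^{o(N)}$. Its gap version is the following.

\begin{hypothesis}[Gap-ETH~\cite{Din16,MR17}]\label{hyp:gap}
There are constants $\delta_0,\epsilon_0>0$ such that no bounded-error randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes satisfiable formulas of size $N$ from $\epsilon_0$-unsatisfiable ones.
\end{hypothesis}

We use the next result only for Theorem~\ref{thm:eth}.

\begin{theorem}[Quasi-Linear PCP~\cite{BS08,Din07}]\label{thm:pcp}
There are constants $a\in\N$ and $\epsilon_1>0$ and a polynomial-time map from formulas of size $N_0$ to formulas of size $N$, with $N_0\le N=O(N_0\log^aN_0)$, that sends satisfiable formulas to satisfiable ones and unsatisfiable formulas to $\epsilon_1$-unsatisfiable ones.
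\end{theorem}

\section{Main Result: Proof of Theorem~\ref{thm:main}}

Throughout this section, $\varphi$ is a formula of size $N$, $K$ is an integer, and
\begin{equation}\label{eq:standing}
1/\eta\text{ is a sufficiently large integer},\qquad \eta^{-12}\le t\le 2K,\qquad N\ge K^5 .
\end{equation}
Both ``sufficiently large'' and the $O(\cdot)$ notation in the reduction refer to absolute constants. Note that $K$ is then large and $\eta N\ge K^4$. We set
\begin{equation}\label{eq:params}
s=\Big\lfloor\frac K{2^{16}}\Big\rfloor,\qquad R=\frac{4N}{\eta^2},\qquad b=\Big\lceil\frac R{\eta^6s}\Big\rceil,\qquad\lambda=\frac{bs}R,\qquad\Delta=\frac s{\eta^{10}},\qquad w=2^{\eta N/(2K^2)}.
\end{equation}
Thus $2^{16}\le K/s\le2^{17}$, $\lambda\ge\eta^{-6}$, and $b\le8N/(\eta^8s)$. All of our results follow from one reduction.

\begin{theorem}[From a Formula to a Mixture]\label{thm:reduction}
Let $n=2^{\lfloor N/(\eta^{10}t)\rfloor}$ and let $r$ be the least odd integer that is at least $\max(1/\eta,K/t)$. There is a randomized $\poly(n)$-time algorithm that, given $\varphi$, outputs a number $\tau\ge1$ and a $\poly(n)$-time sampler for a distribution $P$ on $\{0,\pm1/\tau\}^n$. If $\varphi$ is satisfiable, then with probability $2^{-O(\eta N)}$ all of the following hold:
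\begin{enumerate}
\item $P$ is a uniform mixture of $2^K$ distributions in $\cD(n,2^K,n^{1/K^2})$.
\item Their means have a common support $S$, on which all entries are $\pm1/\tau$. The means have norm at least $4^r\sqrt K$ and pairwise distances at least $4^r$.
\item Given any $H\subseteq[n]$ with $|H\triangle S|\le|S|/4$, one can compute in time $2^{O(\eta N)}$ an assignment violating at most $\eta^2N$ clauses of $\varphi$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:standing} we have $N\le n\le2^{\eta^2N}$.

\subsection{Removing Most Near-Solutions}

A \emph{system} is a list of $R$ constraints, each involving at most three Boolean variables. We describe its partial solutions as follows.

\begin{definition}[Items and Conflicts]\label{def:items}
The set of \emph{items} of a system is $\Omega=[R]\times[8]$. The item $(i,j)$ stands for the $j$-th satisfying assignment to the variables of constraint $i$, and is \emph{void} if there are fewer than $j$ of these. Two distinct items \emph{conflict} if they belong to the same constraint or give different values to some variable. A void item also conflicts with itself. A set $I\subseteq\Omega$ is \emph{consistent} if it contains no conflict. Its \emph{deficiency} is $\df(I)=R-|I|$.
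\end{definition}

A consistent set has at most one item from each constraint, so its deficiency is the number of constraints it misses. Algorithm~\ref{alg:isolate} builds a system with few consistent sets of small deficiency. Before the last step it has at most $N+2N(\eta^{-2}+2)\le R$ constraints. Each new variable is determined by the first constraint in which it appears, which we call its \emph{defining constraint}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\Function{Isolate}{$\varphi,\eta$}
\State Split the variables into $B=\lceil\eta^2N\rceil$ ordered blocks of size at most $\eta^{-2}$.
\State Choose uniformly a set $Z$ of at most $\eta^2N$ clauses and a vector $\ell\in\N^B$ with $\sum_i\ell_i\le2N$.
\State Delete $Z$. For each $i$, add $\ell_i$ uniformly random affine equations over $\mathbb F_2$ on block $i$.
\State Replace each equation $x_1+\dots+x_l=\beta$ by the constraints $y_0=0$, $y_j=y_{j-1}+x_j$ for $j\in[l]$, and $y_l=\beta$, using new variables $y_0,\dots,y_l$.
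\State Add constraints $y=0$ on new variables until there are exactly $R$ constraints.
\State \Return the resulting system $\Psi$.
\EndFunction
\end{algorithmic}
\caption{Removing most near-solutions}\label{alg:isolate}
\end{algorithm}

\begin{lemma}[Few Near-Solutions Remain]\label{lem:isolate}
If $\varphi$ is satisfiable, then with probability at least $2^{-6\eta N}$ the system $\Psi$ satisfies the following:
\begin{enumerate}
\item There is a consistent set $I^*$ of deficiency zero.
\item $\sum_Ie^{-\lambda\,\df(I)/8}\le2^{8\eta N}$, where the sum is over all consistent sets.
\item If $I$ is consistent and $\df(I)\le\eta^3N$, then every assignment extending $I$ violates at most $\eta^2N$ clauses of $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_j$ be the set of assignments violating at most $j\eta^3N$ clauses of $\varphi$. Since $1\le|S_0|\le\dots\le|S_{1/\eta}|\le2^N$, we can fix $j<1/\eta$ with
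\begin{equation}\label{eq:level}
|S_{j+1}|\le2^{\eta N}|S_j|.
\end{equation}
For $z\in S_j$, let $\pi_i(z)$ be the probability that a uniform element of $S_j$ agrees with $z$ on block $i$, given that it agrees with $z$ on all earlier blocks. Then $\prod_i\pi_i(z)=1/|S_j|$. The \emph{profile} of $z$ consists of the set of clauses it violates and the vector $(\lceil\log(1/\pi_i(z))\rceil)_{i\in[B]}$. The entries of this vector sum to a number between $\log|S_j|$ and $\log|S_j|+B\le2N$. Hence every profile is a possible value of $(Z,\ell)$.

The number of possible values of $(Z,\ell)$ is at most
\[
(e/\eta^2)^{\eta^2N}\binom{2N+B}B\le(e/\eta^2)^{\eta^2N}(3e/\eta^2)^{2\eta^2N}\le2^{2\eta N}.
\]
Therefore some set $S'\subseteq S_j$ with $|S'|\ge2^{-2\eta N}|S_j|$ has a common profile. The algorithm chooses this profile with probability at least $2^{-2\eta N}$, and we condition on that choice.

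We first show that a solution survives with reasonable probability. Let $Y$ count the elements of $S'$ satisfying all the equations. Then $\E[Y]=|S'|2^{-\sum_i\ell_i}\ge2^{-2\eta N-B}$. Suppose that $z,z'\in S'$ differ on block $i$. Given that $z$ satisfies the equations of that block, $z'$ does so with probability $2^{-\ell_i}\le\pi_i(z')$. It follows that
\[
\E[Y\mid z\text{ satisfies all equations}]\le\sum_{J\subseteq[B]}\ \sum_{\substack{z'\in S'\text{ differing from }z\\ \text{exactly on the blocks in }J}}\ \prod_{i\in J}\pi_i(z')\le2^B .
\]
To see that each inner sum is at most one, sum out the blocks from last to first. A block in $J$ contributes a sum of conditional probabilities, and a block outside $J$ has only one possible value. The second moment method now gives
\[
\Pr[Y>0]\ge\frac{\E[Y]^2}{\E[Y^2]}\ge2^{-B}\E[Y]\ge2^{-3\eta N}.
\]

Call an assignment to the original variables a \emph{near-solution} if it violates at most $\eta^3N$ of the remaining clauses and the equations. Since $|Z|\le j\eta^3N$, every near-solution lies in $S_{j+1}$. A fixed assignment satisfies each equation independently with probability $1/2$. It is therefore a near-solution with probability at most
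\[
2^{-\sum_i\ell_i}(2e/\eta^3)^{\eta^3N}\le2^{\eta N}/|S_j|.
\]
By~\eqref{eq:level}, the expected number of near-solutions is at most $2^{2\eta N}$. By Markov's inequality, their number exceeds $2^{6\eta N}$ with probability at most $2^{-4\eta N}$. Thus, with conditional probability at least $2^{-3\eta N}-2^{-4\eta N}\ge2^{-4\eta N}$, we have $Y>0$ and there are at most $2^{6\eta N}$ near-solutions. We show that this event implies the lemma.

The first part follows from $Y>0$. Now let $I$ be consistent with $\df(I)\le\eta^3N$, and extend it to an assignment to all variables. Its restriction $z$ to the original variables is a near-solution, because each violated clause or equation accounts for a different constraint missed by $I$. Hence $z\in S_{j+1}$, which proves the third part.

The set $I$ is determined by $z$, the set of missed constraints, and the values of the new variables whose defining constraints are missed. So the number of such sets is at most
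\[
2^{6\eta N}\sum_{g\le\eta^3N}\binom Rg2^g\le2^{6\eta N}(8e/\eta^5)^{\eta^3N}\le2^{7\eta N}.
\]
There are at most $9^R$ consistent sets altogether. Those of larger deficiency contribute at most $9^Re^{-N/(8\eta^3)}\le1$ to the sum in the second part, which completes the proof.
\end{proof}

\subsection{Constructing a Graph with an Isolated Clique}

Our next goal is a graph with one large clique and no competing structure, in the following sense.

\begin{definition}[Isolated Clique]\label{def:isolated}
A $K$-clique $Q$ in a graph $G=(V,E)$ is \emph{isolated} if:
\begin{enumerate}[label=(\alph*)]
\item Every vertex outside $Q$ has fewer than $s$ neighbors in $Q$.
\item Every $U\subseteq V\setminus Q$ with $|U|\ge2s$ contains a vertex with at most $\frac{127}{128}|U|$ neighbors in $U$.
\item Every $U\subseteq V\setminus Q$ with $1\le|U|\le w$ contains a vertex with at most $\Delta$ neighbors in $U$.
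\end{enumerate}
\end{definition}

For the rest of this subsection, fix $\Psi$ and $I^*$ as in Lemma~\ref{lem:isolate}. Each vertex will be labeled by a \emph{tuple} in $\Omega^b$. Two tuples \emph{clash} if an item of one conflicts with an item of the other. A sequence of tuples $(u_1,\dots,u_s)$ is \emph{dense} if, for each $i$, there are at most $s/16$ indices $j\in[s]$ for which $u_i$ and $u_j$ clash. The set $I^*$ alone yields $R^{bs}$ dense sequences. The next lemma says that there are not many more.

\begin{lemma}[Counting Dense Sequences]\label{lem:dense}
The number of dense sequences is at most $2^{s^2+8\eta N}R^{bs}$.
\end{lemma}
\begin{proof}
View a sequence as $bs=\lambda R$ slots, each holding an item. Let $I$ be the set of items that occur and conflict with no occurring item, and let $J$ be the set of all other occurring items. Then $I$ is consistent. Write $g=\df(I)$. Distinct items of one constraint conflict, so every item of $J$ belongs to one of the $g$ constraints missed by $I$. Given $I$, there are thus at most $2^{8g}$ choices for $J$, and $|J|\le8g$.

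We record $I$, $J$, the set of pairs $(i,j)$ for which $u_i$ and $u_j$ clash, and one slot holding each item of $J$. The last two pieces of data take at most $2^{s^2}(\lambda R)^{|J|}$ values.

Given the record, we count the ways to fill the other $bs-|J|$ slots. Each $\omega\in J$ conflicts with some occurring item $\omega'$, which also lies in $J$. If the recorded slot of $\omega'$ is in $u_i$, then every tuple containing $\omega$ clashes with $u_i$. The record therefore confines $\omega$ to a known set of at most $s/16$ tuples. Summed over all slots, the number of permitted items is at most
\[
bs(R-g)+8g\cdot\frac{bs}{16}=bs(R-g/2).
\]
We have $|J|\le8R\le bs/2$. By the AM--GM inequality, the number of ways to fill the slots is at most
\[
\left(\frac{bs(R-g/2)}{bs-|J|}\right)^{bs-|J|}\le e^{|J|}R^{bs-|J|}\Big(1-\frac g{2R}\Big)^{bs/2}\le e^{|J|}R^{bs-|J|}e^{-\lambda g/4}.
\]
Since $\lambda$ is large, the number of dense sequences with a given $I$ is at most
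\[
2^{s^2}R^{bs}(2e\lambda)^{8g}e^{-\lambda g/4}\le2^{s^2}R^{bs}e^{-\lambda g/8}.
\]
Summing over $I$ and applying the second part of Lemma~\ref{lem:isolate} gives the claim.
\end{proof}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\Function{BuildGraph}{$\Psi,\eta,K$}
\State Let $h=\lceil10\eta N/s\rceil$ and $\kappa=\lceil\eta N/K^2\rceil$.
\State Create $K$ groups of $2^{3b-h}$ vertices each.
\State Label each vertex by an independent uniform tuple in $\Omega^b$.
\State Mark each pair of distinct vertices independently with probability $2^{-\kappa}$.
\State \Return the graph $G$ whose edges are the marked pairs with non-clashing labels.
\EndFunction
\end{algorithmic}
\caption{Sampling the graph}\label{alg:graph}
\end{algorithm}

The graph of Algorithm~\ref{alg:graph} has $|V|=K2^{3b-h}\le2^{4b}$ vertices.

\begin{theorem}[The Graph Has an Isolated Clique]\label{thm:graph}
With probability $2^{-O(\eta N)}$, the graph $G$ has an isolated clique $Q$ whose items form a consistent set of deficiency at most $\eta^3N$.
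\end{theorem}
\begin{proof}
Call a vertex \emph{good} if its label lies in $(I^*)^b$. This has probability $8^{-b}$, so a given group has exactly one good vertex with probability at least $2^{-h}(1-2^{-h})\ge2^{-h-1}$. Consider the event that every group has exactly one good vertex and all pairs of good vertices are marked. Its probability is at least
\[
2^{-K(h+1)-\kappa K^2/2}=2^{-O(\eta N)}.
\]
Condition on this event and on the set $Q$ of good vertices, which is a $K$-clique. The labels remain independent. Those in $Q$ are uniform on $(I^*)^b$, and every other label takes each value with probability at most $2(8R)^{-b}$. Hence, for any $l$ and any fixed set $\mathcal F\subseteq(\Omega^b)^l$,
\begin{equation}\label{eq:first}
\Pr\big[\text{some $l$ distinct vertices outside $Q$ have labels forming a sequence in }\mathcal F\big]\le(2K2^{-h})^l\,\frac{|\mathcal F|}{R^{bl}}.
\end{equation}
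This remains true after conditioning on the labels in $Q$. We show that each of (a), (b), and (c) fails with conditional probability at most $1/10$.

\medskip\noindent\emph{Property (a) and the deficiency.}
Let $g_0=\eta N/(8\lambda)$ and $g=\lceil g_0\rceil$. A fixed set of $s$ vertices of $Q$ holds $\lambda R$ independent uniform items of $I^*$. It misses at least $g$ constraints with probability at most
\[
\binom Rg(1-g/R)^{\lambda R}\le(32e\lambda/\eta^3)^ge^{-\lambda g}\le e^{-\lambda g/2}\le e^{-\eta N/16}.
\]
So, except with probability $2^Ke^{-\eta N/16}\le1/20$, every $s$ vertices of $Q$ miss at most $g_0\le\eta^3N$ constraints. This gives the bound on the deficiency.

Fix such labels on $Q$, and fix $s$ of its vertices. In a tuple that clashes with none of them, each item lies in $I^*$ or belongs to a missed constraint. The number of these tuples is at most $(R+8g_0)^b\le R^be^{\eta N/s}$. By~\eqref{eq:first} with $l=1$ and a union bound over the $s$ vertices, (a) then fails with probability at most $2^K\cdot2K2^{-h}e^{\eta N/s}\le1/20$.

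\medskip\noindent\emph{Property (b).}
By~\eqref{eq:first} and Lemma~\ref{lem:dense}, the probability that the labels of some $s$ vertices outside $Q$ form a dense sequence is at most
\[
(2K)^s\,2^{-10\eta N}\,2^{s^2+8\eta N}\le1/10 .
\]
Suppose that $U$ violates (b). Then at most a $1/128$ fraction of its pairs are non-adjacent. By averaging, some $U'\subseteq U$ of size $2s$ has at most $s^2/32$ ordered non-adjacent pairs. Take the $s$ vertices of $U'$ with the fewest non-neighbors in $U'$. Each of them is non-adjacent to at most $s/32$ others. Clashing labels are never joined by an edge, so each of these labels clashes with at most $s/32+1\le s/16$ of them, itself included. They form a dense sequence.

\medskip\noindent\emph{Property (c).}
A set of $j\le w\le2^{\kappa/2}$ vertices violating (c) contains at least $l=\lceil\Delta j/2\rceil$ marked pairs. The marks outside $Q$ are unaffected by the conditioning. So for a fixed set this has probability at most
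\[
\left(\frac{ej^22^{-\kappa}}{2l}\right)^l\le\left(\frac{ej2^{-\kappa}}\Delta\right)^l\le2^{-\kappa\Delta j/4}.
\]
By~\eqref{eq:params}, $\kappa\Delta\ge N/(2^{34}\eta^9s)\ge32b$. A union bound gives failure probability at most $\sum_{j\ge1}2^{4bj}2^{-8bj}\le1/10$.
\end{proof}

\subsection{From an Isolated Clique to Certifiable Moments}

Let $r$ be as in Theorem~\ref{thm:reduction}. Since $K/t\ge1/2$, we have
\begin{equation}\label{eq:r}
1/\eta\le r\le\frac{3K}{\eta t}\le s .
\end{equation}
Fix a graph $G$ with an isolated clique $Q$. We first show that the number of $r$-cliques supported on $Q$ and a few further vertices grows only linearly in the number of those vertices.

\begin{lemma}[Small Sets Span Few Cliques]\label{lem:count}
Let $W\subseteq V\setminus Q$ with $|W|\le w$. The number of $r$-cliques $A\subseteq W\cup Q$ with $A\not\subseteq Q$ is at most $|W|\,e^{4r}(s/r)^{r-1}$.
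\end{lemma}
\begin{proof}
Let $x=r/s$. For $U\subseteq V\setminus Q$, let $\Phi(U)=\sum_Ax^{|A|}$, where the sum is over all cliques $A\subseteq U$, including the empty one. Order $U$ by repeatedly removing a vertex of minimum degree, and let $\Gamma_U(u)$ be the set of neighbors of $u$ that come after it. Classifying cliques by their first vertex gives
\begin{equation}\label{eq:rec}
\Phi(U)=1+x\sum_{u\in U}\Phi(\Gamma_U(u)).
\end{equation}

We claim that $\Phi(U)\le(1+x\Delta)^ie^{2r}$ whenever $|U|\le\min\{\Delta,\,2s(128/127)^i\}$. For $i=0$, we have $\Phi(U)\le(1+x)^{2s}\le e^{2r}$. For $i\ge1$, property (b) gives $|\Gamma_U(u)|\le\max\{2s,\frac{127}{128}|U|\}$, so the claim follows from~\eqref{eq:rec} by induction.

Take $q=\lceil1280\ln(1/\eta)\rceil$, so that $(128/127)^q\ge\Delta/s$. For all $U$ with $|U|\le\Delta$ we obtain
\[
\Phi(U)\le(1+r/\eta^{10})^qe^{2r}\le e^{3r}.
\]
The last step holds because $q\ln(1+r/\eta^{10})/r$ is decreasing in $r$ and is $O(\eta\ln^2(1/\eta))$ at $r=1/\eta$.

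Now order $W$ in the same way. By (c), $|\Gamma_W(u)|\le\Delta$ for every $u\in W$. A clique counted in the lemma consists of its first vertex $u\in W$, a clique in $\Gamma_W(u)$, and a set of neighbors of $u$ in $Q$. By (a), the sum of $x^{|A|}$ over these cliques is at most
\[
|W|\cdot x\cdot e^{3r}\cdot(1+x)^s\le|W|\,x\,e^{4r}.
\]
Dividing by $x^r$ completes the proof.
\end{proof}

We now define the distribution $P$. Let $\tau^2=e^{6r}(s/r)^{r-1}$, which is at least one by~\eqref{eq:r}. Draw independent uniform signs $(\xi_u)_{u\in V}$ and set
\begin{equation}\label{eq:P}
X_A=\frac1\tau\prod_{u\in A}\xi_u\qquad\text{for every $r$-clique $A$ of }G .
\end{equation}
This definition does not refer to $Q$. For $\sigma\in\{\pm1\}^Q$, let $D_\sigma$ be the law of $X$ given that $\xi$ equals $\sigma$ on $Q$. Then $P$ is the uniform mixture of the $D_\sigma$. Writing $\sigma^A=\prod_{u\in A}\sigma_u$, the mean $\mu_\sigma$ of $D_\sigma$ has entry $\sigma^A/\tau$ when $A\subseteq Q$, and entry zero otherwise.

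\begin{lemma}[The Components Are Certifiably Subgaussian]\label{lem:moments}
For every $\sigma$ and every integer $p\ge1$ with $pr\le w$,
\[
\E_{X\sim D_\sigma}\big[\iprod{v,X-\mu_\sigma}^{2p}\big]\preceq p^p\|v\|_2^{2p}.
\]
\end{lemma}
\begin{proof}
For $u\notin Q$, let $\zeta_u$ be independent and uniform on the complex unit circle, and realize $\xi_u$ as the sign of $\mathrm{Re}\,\zeta_u$. Then $\E[\zeta_u\mid\xi_u]=(2/\pi)\xi_u$. Define
\[
F=\sum_{A\not\subseteq Q}c_A\prod_{u\in A\setminus Q}\zeta_u,\qquad c_A=\frac1\tau\,(\pi/2)^{|A\setminus Q|}\,\sigma^{A\cap Q}\,v_A .
\]
By independence, $\E[\mathrm{Re}\,F\mid\xi]=\iprod{v,X-\mu_\sigma}$. Fact~\ref{fact:jensen} and the binomial expansion of $|F|^{2p}=((\mathrm{Re}\,F)^2+(\mathrm{Im}\,F)^2)^p$ give
\[
\E\big[\iprod{v,X-\mu_\sigma}^{2p}\big]\preceq\E\big[(\mathrm{Re}\,F)^{2p}\big]\preceq\E\big[|F^p|^2\big].
\]

For $\nu\in\N^{V\setminus Q}$, let $\mathcal T_\nu$ be the set of sequences $(A_1,\dots,A_p)$ of $r$-cliques not contained in $Q$ in which each $u\notin Q$ appears exactly $\nu_u$ times. The monomials $\prod_u\zeta_u^{\nu_u}$ are orthonormal, and the $c_A$ are real. Therefore
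\[
\E\big[|F^p|^2\big]=\sum_\nu\Big(\sum_{(A_1,\dots,A_p)\in\mathcal T_\nu}c_{A_1}\cdots c_{A_p}\Big)^2 .
\]
If $\mathcal T_\nu$ is non-empty, then the support $W$ of $\nu$ has at most $pr\le w$ vertices, and every $A_i$ lies in $W\cup Q$. Lemma~\ref{lem:count} shows that $|\mathcal T_\nu|\le\Lambda^p$, where $\Lambda=pr\,e^{4r}(s/r)^{r-1}$. By Fact~\ref{fact:cs},
\[
\E\big[|F^p|^2\big]\preceq\Lambda^p\Big(\sum_{A\not\subseteq Q}c_A^2\Big)^p\preceq\Big(\frac{\Lambda(\pi/2)^{2r}}{\tau^2}\Big)^p\|v\|_2^{2p}.
\]
Finally, $\Lambda(\pi/2)^{2r}\le p\tau^2$ because $(\pi/2)^2\le e$ and $r\le e^r$.
\end{proof}

\begin{lemma}[The Means Are Large and Separated]\label{lem:means}
For all $\sigma\ne\sigma'$, we have $\|\mu_\sigma\|_2\ge4^r\sqrt K$ and $\|\mu_\sigma-\mu_{\sigma'}\|_2\ge4^r$.
\end{lemma}
\begin{proof}
Since $K/s\ge2^{16}$ and $r$ is large,
\[
\frac{(K/r)^{r-1}}{\tau^2}\ge2^{16(r-1)}e^{-6r}\ge r\,16^r .
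\]
The first claim follows from $\|\mu_\sigma\|_2^2=\binom Kr/\tau^2\ge(K/r)^r/\tau^2$.

If $\sigma'=-\sigma$, then $\mu_{\sigma'}=-\mu_\sigma$ because $r$ is odd, and the second claim follows from the first. Otherwise choose $u,u'\in Q$ with $\sigma_u\ne\sigma'_u$ and $\sigma_{u'}=\sigma'_{u'}$. For each $(r-1)$-subset $A$ of $Q\setminus\{u,u'\}$, the two means differ by $2/\tau$ in exactly one of the coordinates $A\cup\{u\}$ and $A\cup\{u'\}$. As $K\ge2r$, there are $\binom{K-2}{r-1}\ge(K/r)^{r-1}$ such subsets, which suffices.
\end{proof}

We can now assemble the reduction.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Run Algorithms~\ref{alg:isolate} and~\ref{alg:graph}, list the $r$-cliques of $G$, and define $P$ by~\eqref{eq:P}. By~\eqref{eq:params} and~\eqref{eq:r},
\[
4br\le\frac{96\cdot2^{17}N}{\eta^9t}\le\frac N{\eta^{10}t}.
\]
Hence $|V|^r\le2^{4br}\le n$, and the construction takes time $\poly(n)$. We append coordinates that are identically zero to make the dimension exactly $n$.

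If $\varphi$ is satisfiable, then the conclusions of Lemma~\ref{lem:isolate} and Theorem~\ref{thm:graph} both hold with probability $2^{-O(\eta N)}$. Assume that they do. The common support $S$ of the means is the family of $r$-subsets of $Q$, so $|S|\le2^K$. Both $n^{1/K^2}$ and $r$ are at most $2^{\eta^2N/K^2}$, so their product is at most $w$. The first two parts now follow from Lemmas~\ref{lem:moments} and~\ref{lem:means}.

For the third part, let $U$ be the union of the cliques indexed by $H$. Then $|U|\le2r|S|\le2^{2K}$. Also $|U\cap Q|\ge K/2$, since otherwise $H$ would contain at most a $2^{-r}$ fraction of $S$. For each of the at most $2^{2K^2}$ subsets $J\subseteq U$ of size $s$, form the union of $J$ and its common neighbors. If its items are consistent, extend them to an assignment. Return the assignment that violates the fewest clauses. When $J\subseteq Q$, property (a) shows that this union is exactly $Q$. By Theorem~\ref{thm:graph} and the third part of Lemma~\ref{lem:isolate}, the corresponding assignment violates at most $\eta^2N$ clauses. The time used is $2^{2K^2}\poly(n)=2^{O(\eta N)}$.
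\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We state the last step in a form that also applies when the parameters vary with $N$.

\begin{lemma}[A List-Decoder Finds a Good Assignment]\label{lem:decoder}
Let $K=\lfloor\log(1/\alpha)\rfloor$, assume~\eqref{eq:standing}, and let $n$ be as in Theorem~\ref{thm:reduction}. Suppose that an algorithm $\mathcal A$ solves list-decodable mean estimation for $\cD(n,2^K,n^{1/K^2})$ with error $\al\alpha^{-1/t}\sqrt{\log(1/\alpha)}$ and success probability $1/n$, in time $2^{O(\eta N)}$. Then there is a $2^{O(\eta N)}$-time algorithm that, given a satisfiable $\varphi$, finds with probability at least $2/3$ an assignment violating at most $\eta^2N$ clauses.
\end{lemma}
\begin{proof}
In one trial, we construct $P$ and run $\mathcal A$ on as many samples from $P$ as it requests. For each $\widehat\mu$ in its list, we apply the third part of Theorem~\ref{thm:reduction} to
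\[
H=\{i\in[n]:|\widehat\mu_i|\ge1/(2\tau)\}.
\]
Any computation that exceeds its time bound is stopped. A trial takes time $2^{O(\eta N)}$.

Suppose that the conclusions of Theorem~\ref{thm:reduction} hold, and fix a component $D$ with mean $\mu$. The number of samples from $D$ is binomial with mean $2^{-K}m\ge\alpha m$. It is therefore at least $\lfloor\alpha m\rfloor$ with probability at least $1/2$. On this event, regard the first $\lfloor\alpha m\rfloor$ of them as inliers and all other samples as outliers. Conditioned on the component of each sample, this is a valid input for Definition~\ref{def:ld}. Thus, with probability at least $1/(2n)$, the list contains a vector $\widehat\mu$ with
\[
\|\widehat\mu-\mu\|_2\le2^{(K+1)/t}\sqrt{K+1}\le2^{r+1}\sqrt{2K}\le\frac{\|\mu\|_2}4=\frac{\sqrt{|S|}}{4\tau}.
\]
Each coordinate in $H\triangle S$ contributes at least $1/(4\tau^2)$ to $\|\widehat\mu-\mu\|_2^2$. Hence $|H\triangle S|\le|S|/4$, and the trial finds the desired assignment.

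A trial succeeds with probability $2^{-O(\eta N)}/(2n)=2^{-O(\eta N)}$. We perform $2^{O(\eta N)}$ independent trials and return the best assignment found.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta$ be a small constant with $1/\eta$ an integer, to be chosen in terms of $\delta_0$ and $\epsilon_0$ only. Set $c=\eta^{11}$ and $t_0=\eta^{-12}$. Fix $\alpha$ and $t$ as in the theorem and let $K=\lfloor\log(1/\alpha)\rfloor$. Then~\eqref{eq:standing} holds for all large $N$, and
\[
\cD(n,2^K,n^{1/K^2})\subseteq\cD(n,k,T),\qquad n^{ct}\le2^{\eta N}.
\]
An algorithm contradicting the theorem would thus satisfy the hypothesis of Lemma~\ref{lem:decoder}, with running time at most $2^{2\eta N}$ for large $N$.

Run the algorithm of that lemma, and accept $\varphi$ if it finds an assignment violating at most $\eta^2N$ clauses. A satisfiable formula is accepted with probability at least $2/3$. If $\eta^2\le\epsilon_0$, an $\epsilon_0$-unsatisfiable formula is never accepted. For large $N$, the running time is at most $2^{C_0\eta N}$ with an absolute constant $C_0$. Choosing $\eta\le\delta_0/C_0$ contradicts Gap-ETH.
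\end{proof}

\section{Clustering and Hardness under ETH}

The two remaining theorems use the same reduction.

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Choose $\eta$, $c$, and $t_0$ as above, decreasing $\eta$ if necessary, and let $K=\log L$. Suppose that the conclusions of Theorem~\ref{thm:reduction} hold. Then $P$ is a mixture of the stated kind, since $4^r\ge L^{1/t}$. Run the supposed clustering algorithm on $m\ge\log^2n$ samples from $P$.

Let $C_\sigma$ be the set of samples drawn from $D_\sigma$. As $L$ is fixed, with probability $1-o(1)$ every $C_\sigma$ has at least $m/(2L)$ elements. Hoeffding's inequality and a union bound then show that, with probability $1-o(1)$, the average of every $C_\sigma$ is within $0.1/\tau$ of $\mu_\sigma$ in all coordinates.

If the clustering succeeds, the symmetric differences between the true clusters and the corresponding output clusters have total size at most $0.02m$. So some output cluster $C'$ satisfies $|C'\triangle C_\sigma|\le0.02|C_\sigma|$. The uniform distributions on $C'$ and $C_\sigma$ are within total variation distance $0.02$, and their averages differ by at most $0.04/\tau$ in each coordinate. Consequently, $S$ is exactly the set of coordinates in which the average of $C'$ has magnitude at least $1/(2\tau)$.

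Applying the third part of Theorem~\ref{thm:reduction} to the set obtained from each output cluster yields an assignment violating at most $\eta^2N$ clauses. A trial takes time $2^{O(\eta N)}$ and succeeds with probability $2^{-O(\eta N)}$. Repeating it contradicts Gap-ETH as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Apply Theorem~\ref{thm:pcp} to a formula of size $N_0$, obtaining a formula $\varphi$ of size $N$. Set
\[
\eta=\lceil\log N\rceil^{-(a+1)},\qquad K=\lfloor N^{1/5}\rfloor,\qquad\alpha=2^{-K},\qquad C=12(a+1)+1,\qquad t=(\log K)^C .
\]
For large $N$, the conditions~\eqref{eq:standing} hold, $\eta^2\le\epsilon_1$, and $n^{1/K^2}\ge2^K$. The components of $P$ therefore lie in $\cD(n,1/\alpha,1/\alpha)$. The error in the theorem is $\alpha^{-1/t}$. Both $n$ and $1/\alpha$ are at most $2^{\eta^2N}$, so any fixed polynomial in them is at most $2^{\eta N}$ for large $N$.

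An algorithm contradicting the theorem would thus satisfy the hypothesis of Lemma~\ref{lem:decoder}. It would let us decide the original formula in randomized time $2^{O(\eta N)}=2^{O(N_0/\log N_0)}$, contrary to ETH.
\end{proof}

\end{document}
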